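\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm,bm}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newtheorem{xcondition}{Condition}
\newtheorem{xthm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\bf A short derivation of the penalty term for clustering a collection of graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Priebe, Park, Wang and Rosen choose the number of clusters in a collection of graphs by an information criterion, whose penalty comes from a limit theorem for an expected Kullback--Leibler discrepancy. As printed, that theorem is false: empty cells make the expectation infinite, and the contribution of each cluster is off by the square of its size. We correct the statement and give a short, self-contained proof, with no further assumption on the model. The proof differentiates in a cell probability and integrates up to the value one, where the count is deterministic. It uses no central moment, concentration inequality or normal approximation, and it gives an explicit error bound at every sample size.
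\end{abstract}

\noindent{\it Keywords:} Binomial Distribution, Kullback--Leibler Discrepancy, Model Selection, Random Graphs

\section{Introduction}\label{sec:intro}

When interactions among $n$ actors are counted over $T$ periods, the result is a collection of $T$ weighted graphs, and one may ask how many distinct patterns it contains. In \cite{LPPWR}, this number is chosen by penalizing a likelihood. The main theorem of that paper (Theorem 4.2 there) is the justification offered for the penalty. It asserts that, almost surely,
\begin{align}
\lim_{\ell\to\infty}\ell\left(\E[\varphi(\widehat\theta)\mid\bm N]-\varphi(\overline\theta)\right)
=\frac12\sum_{k=1}^r\frac{\overline Z_k-1}{\overline n_k\overline\lambda_k}. \label{eqn:printed}
\end{align}
Here $\overline\theta$ and $\widehat\theta$ hold the true and the observed edge frequencies, $\varphi$ is the cross-entropy summed over the graphs, and $\bm N$ lists the event totals. Cluster $k$ consists of $\overline n_k$ graphs, each with about $\ell\,\overline\lambda_k$ events spread over $\overline Z_k$ possible edges. The following example shows that \eqref{eqn:printed} has to be amended before it can be proved.

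\begin{example}\label{exa:two}
Take one cluster of two graphs on two vertices, with $\overline\lambda_1=1$, and let each event fall on $(1,2)$ or $(2,1)$ with equal probability. The right side of \eqref{eqn:printed} is $1/4$. With probability $2^{-N_1}>0$, the first graph has no event on $(1,2)$, and then $\varphi(\widehat\theta)=\infty$. Hence the left side is infinite. We will see that when empty cells are given a finite cost, or are removed by conditioning, the left side equals $1$. \hfill$\Box$
\end{example}

The first difficulty is a known property of the multinomial maximum likelihood estimate (cf.~\citealp[Section 3.1]{MG}). The second does not arise in Theorem 1 of \cite{LTPR}, which states \eqref{eqn:printed} with each graph of cluster $k$ weighted by $\overline n_k^{-2}$, although that statement also makes no provision for empty cells. In this paper, we find the limit for arbitrary weights, and we show that it does not depend on which of the usual conventions is adopted for empty cells.

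The work lies in evaluating the expected logarithm of a binomial count, and the asymptotic answer to that problem is not new. In \cite{LPPWR}, as in \cite{LWPPR}, the logarithm is expanded about the mean of the count. That series diverges on an event of positive probability, so a complete argument of this kind must control the expected remainder, typically by a higher moment or a tail bound together with an estimate of the logarithm near zero. The delta method gives a $\chi^2$ limit in distribution (cf.~\citealp[Theorem 15]{HOE}), and leaves the same task in the form of uniform integrability. Full expansions of binomial sums have been obtained by complex analysis in \cite{JS} and \cite{F}, and by Bernstein polynomials in \cite{CG}.

The closest work to ours is \cite{ALY}. In their Lemma 3, a relative entropy is differentiated in the success probability and then integrated, and we use the same device. Their integrand is the expected logarithm of a count plus one. They bound it, in their Proposition 2, by size-biasing, two Taylor inequalities and central moments up to order at least four. To use that bound here, one would also have to remove the ``plus one'', whose effect is as large as the term being sought, by an inverse moment estimate. Our observation is that if the device is applied to the logarithm itself, then the inverse moment estimate is the only one needed.

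The paper is arranged as follows. Section \ref{sec:background} derives two facts about the binomial distribution, and Section \ref{sec:model} specifies the model. Section \ref{sec:main} states the results and compares them with \eqref{eqn:printed}. The proofs are in the appendices, and they rely on no cited result.

\section{Background Materials}\label{sec:background}

Fix an integer $m\ge1$. For $0<s\le1$, we write $\E_s$ for expectation when $B$ has the binomial probabilities $\pi_{m,b}(s)=\binom mb s^b(1-s)^{m-b}$, and we set $\pi_{m,m+1}=0$. Both of the following facts are standard (cf.~\citealp[equations (22) and (23)]{ALY}, and \citealp{CS}).

First, differentiation gives $s\,\pi_{m,b}'=b\,\pi_{m,b}-(b+1)\pi_{m,b+1}$. Hence, for any function $L$ on $\{0,\ldots,m\}$,
\begin{align}
s\,\frac{d}{ds}\E_s[L(B)]=\sum_{b=1}^m b\,\bigl(L(b)-L(b-1)\bigr)\,\pi_{m,b}(s). \label{eqn:derivative}
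\end{align}

Next, we have
\begin{align}
\frac1{ms+1}\le\E_s\left[\frac1{B+1}\right]\le\frac1{ms},
\qquad
\E_s\left[\frac1{(B+1)(B+2)}\right]\le\frac1{(ms)^2}. \label{eqn:inverse}
\end{align}
The lower bound is Jensen's inequality. For the upper bounds, apply the identity $\pi_{m,b}/(b+1)=\pi_{m+1,b+1}/((m+1)s)$ once and twice respectively, and sum over $b$.

\section{Multiple graphs with repeated motifs}\label{sec:model}

We use the model of \cite{LPPWR}. The data form an $n^2\times T$ matrix $X$ of independent Poisson counts, where $X_{ij,t}$ is the weight of edge $ij$ in graph $t$. Graph $t$ has a label $\kappa(t)\in\{1,\ldots,r\}$, and label $k$ is carried by $\overline n_k\ge1$ graphs. The motifs are the columns of an $n^2\times r$ matrix $\overline W$. The $k$th motif is a probability vector with $\overline Z_k$ positive entries. We put $\overline H_{kt}=\bm1\{\kappa(t)=k\}$ and $\overline\theta=\overline W\,\overline H$, and the mean of the $t$th column $Xe_t$ is proportional to $\overline\theta e_t$. Thus, given the column totals $\bm N=(N_1,\ldots,N_T)$, the columns of $X$ are independent, and $Xe_t$ is multinomial with $N_t$ trials and probability vector $\overline We_{\kappa(t)}$.

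The asymptotic setting is also theirs.

\begin{xcondition}\label{cond:growth}
The data are indexed by $\ell$, the matrices $\overline W$ and $\overline H$ are fixed, and almost surely $N_t/\ell\to\overline\lambda_{\kappa(t)}\in(0,\infty)$ for every $t$.
\end{xcondition}

For fixed weights $w_1,\ldots,w_r>0$, the discrepancy of a candidate $\theta$ is
\begin{align*}
\varphi_w(\theta):=-\sum_{t=1}^T w_{\kappa(t)}\sum_{ij:\ \overline\theta_{ij,t}>0}\overline\theta_{ij,t}\log\theta_{ij,t}.
\end{align*}
Since $\E[X_{ij,t}\mid\bm N]=N_t\overline\theta_{ij,t}$, the function $\varphi(W,H)$ of \cite{LPPWR} is $\varphi_w(WH)$ with all weights equal to one.

We consider two estimates,
\begin{align*}
\widehat\theta e_t:=\frac{Xe_t}{N_t},
\qquad
\widetilde\theta e_t:=\frac{\sum_{u:\,\kappa(u)=\kappa(t)}Xe_u}{\sum_{u:\,\kappa(u)=\kappa(t)}N_u},
\end{align*}
which are almost surely defined for all large $\ell$. The first is the one in \eqref{eqn:printed}, where it is assumed that $\widehat W\widehat H=X\diag(\bm1^\top X)^{-1}$. The second pools the graphs within each true cluster.

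\section{Main results}\label{sec:main}

\subsection{Overview}

The discrepancy is a sum over cells, and given $\bm N$ the count in each cell is binomial. We therefore treat one count in Section \ref{sec:one}, and add up the contributions in Section \ref{sec:penalty}.

\subsection{On the Expected Logarithm of a Count}\label{sec:one}

We write $b\vee1=\max\{b,1\}$.

\begin{xthm}\label{thm:cell}
For every $m\ge1$ and $0<p\le1$,
\begin{align*}
\left|\E_p\left[\log\frac{mp}{B\vee1}\right]-\frac{1-p}{2mp}\right|\le\frac4{(mp)^2}.
\end{align*}
\end{xthm}

Now let $(Y_1,\ldots,Y_Z)$ be multinomial with $m$ trials and positive probabilities $p_1,\ldots,p_Z$. Multiply the bound for $Y_a$ by $p_a$ and sum over $a$. Since $\sum_a(1-p_a)=Z-1$, this gives
\begin{align}
\left|\E\left[\sum_{a=1}^Zp_a\log\frac{p_a}{(Y_a\vee1)/m}\right]-\frac{Z-1}{2m}\right|
\le\frac4{m^2}\sum_{a=1}^Z\frac1{p_a}. \label{eqn:column}
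\end{align}
For $Z\ge2$, the error relative to $(Z-1)/(2m)$ is at most $16/(m\min_ap_a)$. The approximation therefore remains valid for a growing number of vertices, provided that the smallest positive expected count tends to infinity.

\subsection{Asymptotic Analysis of the Penalty Term}\label{sec:penalty}

For the estimate under consideration, let $F$ be the event that its discrepancy is finite, that is, that no cell of positive probability is estimated by zero. Example \ref{exa:two} shows that some convention is needed off $F$. We change nothing on $F$.

\begin{xcondition}\label{cond:empty}
Either the expected discrepancy is taken conditionally on $F$, or the infinite discrepancy off $F$ is replaced by a random variable bounded in absolute value by a fixed polynomial in $\sum_tN_t$.
\end{xcondition}

For instance, one may read a zero count as $1$ or as $1/2$, omit the empty cells from the sum, or give $\log0$ any fixed finite value.

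\begin{xthm}\label{thm:main}
Under Conditions \ref{cond:growth} and \ref{cond:empty}, almost surely,
\begin{align}
\lim_{\ell\to\infty}\ell\left(\E[\varphi_w(\widehat\theta)\mid\bm N]-\varphi_w(\overline\theta)\right)
&=\frac12\sum_{k=1}^rw_k\,\overline n_k\,\frac{\overline Z_k-1}{\overline\lambda_k}, \label{eqn:separate}\\
\lim_{\ell\to\infty}\ell\left(\E[\varphi_w(\widetilde\theta)\mid\bm N]-\varphi_w(\overline\theta)\right)
&=\frac12\sum_{k=1}^rw_k\,\frac{\overline Z_k-1}{\overline\lambda_k}. \label{eqn:pooled}
\end{align}
\end{xthm}

Three choices of weights are of interest. \emph{First}, \eqref{eqn:separate} with $w_k=1$ is the corrected form of \eqref{eqn:printed}, for the same estimate and the same discrepancy. \emph{Second}, \eqref{eqn:separate} with $w_k=\overline n_k^{-2}$ has exactly the printed right side. This is Theorem 1 of \cite{LTPR}, with empty cells provided for, and without their assumption that the totals $N_t$ are equal within a cluster. \emph{Lastly}, \eqref{eqn:pooled} with $w_k=\overline n_k^{-1}$ also has the printed right side. So the printed constant measures the cost of estimating each motif from its pooled graphs, when each motif is counted once.

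\begin{example}[Continued from Example \ref{exa:two}]
Here $r=1$, $\overline n_1=\overline Z_1=2$ and $w_1=1$. The limit is $1$ for $\widehat\theta$ and $1/2$ for $\widetilde\theta$. Neither estimate gives the printed value $1/4$. \hfill$\Box$
\end{example}

Both amendments to \eqref{eqn:printed} are forced. If every $\overline Z_k$ equals one, then both sides of \eqref{eqn:printed} vanish. Otherwise some cell has $0<\overline\theta_{ij,t}<1$. It is empty with probability $(1-\overline\theta_{ij,t})^{N_t}>0$, and the unamended expectation is infinite.

As for the constant, Condition \ref{cond:empty} allows the value zero off $F$. By monotonicity, any non-negative values off $F$ then give a lower limit of at least $\frac12\sum_k\overline n_k(\overline Z_k-1)/\overline\lambda_k$. This exceeds the printed constant unless $\overline n_k=1$ whenever $\overline Z_k\ge2$, and in that case the two constants agree. The difference can be traced to Appendix B of \cite{LPPWR}, where the sum over a cluster of the ratios $\overline n_k\overline\lambda_k/\overline\lambda_k$ is evaluated as $1$ rather than $\overline n_k^2$.

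\section{Conclusion}

We have derived the corrected limit behind the penalty of \cite{LPPWR} from the derivative formula \eqref{eqn:derivative} and the inverse moments \eqref{eqn:inverse}. The argument never has to estimate how far a count lies from its mean, which is why it needs neither higher moments nor a concentration bound. Like the original theorem, our result concerns the expected discrepancy. It does not address whether minimizing the criterion selects the number of clusters consistently.

\appendix

\section{Proof of Theorem \ref{thm:cell}}

\begin{proof}
Let $f(s):=\E_s[\log(B\vee1)]$. This is a polynomial in $s$, and $f(1)=\log m$. By \eqref{eqn:derivative}, we have $sf'(s)=\E_s[g(B)]$, where $g(0)=g(1)=0$ and, for $b\ge2$,
\begin{align*}
g(b)=-b\log\left(1-\frac1b\right)=1+\frac1{2b}+\frac1{3b^2}+\frac1{4b^3}+\cdots.
\end{align*}
For every integer $b\ge0$,
\begin{align}
\left|g(b)-1-\frac1{2(b+1)}\right|\le\frac{15/2}{(b+1)(b+2)}. \label{eqn:g}
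\end{align}
Indeed, the left side is $3/2$ at $b=0$ and $5/4$ at $b=1$, and for $b\ge2$ the series bounds it by $\frac1{2b(b+1)}+\frac1{3b(b-1)}\le\frac{1+2}{(b+1)(b+2)}$.

By \eqref{eqn:inverse}, $\E_s[1/(B+1)]$ is within $(ms)^{-2}$ of $1/(ms)$. Taking expectations in \eqref{eqn:g}, using the last bound in \eqref{eqn:inverse} and dividing by $s$, we obtain
\begin{align*}
\left|f'(s)-\frac1s-\frac1{2ms^2}\right|\le\frac8{m^2s^3}.
\end{align*}
Integration over $[p,1]$ gives
\[
\left|\log m-f(p)+\log p-\frac{1-p}{2mp}\right|\le\frac4{(mp)^2}. \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}
Fix a sequence of totals for which the limits in Condition \ref{cond:growth} hold. All probabilities and expectations below are conditional on $\bm N$.

Let $\Phi$ be the discrepancy of the estimate when each zero count in its numerator is read as $1$. Applying \eqref{eqn:column} to each column, we have
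\begin{align*}
\E[\Phi]-\varphi_w(\overline\theta)=\sum_{t=1}^Tw_{\kappa(t)}\frac{\overline Z_{\kappa(t)}-1}{2m_t}+O(\ell^{-2}),
\end{align*}
where $m_t$ is the number of trials behind column $t$ of the estimate. For each of the $\overline n_k$ columns with label $k$, the ratio $m_t/\ell$ tends to $\overline\lambda_k$ for $\widehat\theta$, and to $\overline n_k\overline\lambda_k$ for $\widetilde\theta$. Multiplying by $\ell$ gives \eqref{eqn:separate} and \eqref{eqn:pooled} for this convention.

It remains to compare conventions. We have $0\le\Phi\le C\log\ell$ for a constant $C$ and all large $\ell$, while
\begin{align*}
\Prob[F^c]\le\sum_{ij,t:\ \overline\theta_{ij,t}>0}(1-\overline\theta_{ij,t})^{N_t}
\end{align*}
is exponentially small in $\ell$. On $F$, the discrepancy equals $\Phi$. Conditioning on $F$, or altering $\Phi$ off $F$ as in Condition \ref{cond:empty}, changes $\E[\Phi]$ by at most $\Prob[F^c]$ times a polynomial in $\ell$. This is $o(1/\ell)$, so the limits are the same.
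\end{proof}

\end{document}
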